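# Best Arm Identification in Linear Bandits with Square-Root Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an algorithm must remember in order to identify the best arm of a $d$-dimensional linear bandit with a number of pulls linear in $d$. For unit-norm arms and parameter and reward gap $\Delta$, the answer is $\min\{d,\sqrt d/\Delta\}$ bits, up to logarithmic factors. We first construct an estimator based on the $G$-optimal design that stores only a sparse random vector, and show that its tradeoff between pulls and bits is optimal up to logarithmic factors. From it we obtain an algorithm that keeps the sample complexity determined by the top $d$ gaps within this memory. We finally prove that polynomially less memory forces polynomially more pulls, even for fully adaptive algorithms.

## 1. Introduction

Pure exploration in multi-armed bandits is usually measured by the number of pulls. When the arms are independent, memory is not an obstacle: the arms can be examined one after another while only a current champion is remembered (Liau et al., 2018; Assadi & Wang, 2020).

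In a *linear bandit*, the evidence about one arm is spread over the pulls of many others. Tao et al. (2018) gather it with a simple estimator. They draw arms $y_t$ from a $G$-optimal design, observe rewards $r_t$, and apply a fixed matrix to the running sum $\sum_t r_ty_t$. The number of pulls is then linear in the dimension, and so is the number of stored values. The first dependency is unavoidable. This paper determines whether the second one is. The question arises, for example, when one catalogue of items serves many users, each with a separate unknown parameter, so that the catalogue is stored once but the learner's state is stored per user.

**Problem formulation.** A known set $\mathcal X\subset\mathbb R^d$ consists of $N$ arms of Euclidean norm at most $1$. An unknown vector $\theta$ has norm at most $L$. Pulling $x$ returns $x^{\mathrm T}\theta$ plus independent $\kappa$-subgaussian noise. The best arm is unique, and $\Delta_i$ is the difference between the largest and the $i$-th largest mean. The task is to find the best arm with probability $1-\delta$.

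An algorithm uses *$m$ bits of memory* if all it carries from one pull to the next is a state in $\{0,1\}^m$. The next pull and the final answer are randomized functions of the state. The next state is a randomized function of the state, the pulled arm and the reward. As in the branching program model (Raz, 2016), the description of the problem is read-only and computation within a step is not charged. Our lower bounds also grant a free clock and a free random seed.

Write
$$c_0=L^2+\kappa^2,\qquad m^*(\epsilon)=\min\{d,\ L\sqrt d/\epsilon\}.$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithms of $d$, $N$, $1/\delta$ and $c_0/\epsilon^2$, where $\epsilon$ is the accuracy or the smallest gap.

**Previous results.** Improving on Soare et al. (2014), Tao et al. (2018) obtained $\tilde O(\sum_{i=2}^d\Delta_i^{-2})$ pulls for constant $L$ and $\kappa$. Later algorithms adapt to the geometry of the instance (Fiez et al., 2019; Jedra & Proutiere, 2020; Katz-Samuels et al., 2020) or sharpen the logarithmic factors (Maiti et al., 2026). All of them maintain at least $d$ numbers. We know of no published algorithm with near-linear sample complexity and $o(d)$ memory on general arm sets, and of no published memory lower bound for this problem.

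**Our contribution and techniques.** We prove three results.

1. For $\min\{d,L^2/\epsilon^2\}\le k\le d$, all mean rewards can be estimated to accuracy $\epsilon$ with $\tilde O(k)$ bits and $\tilde O(Q(\epsilon,k))$ pulls (Theorem 8), where
$$Q(\epsilon,k)=\frac{c_0d}{\epsilon^2}\left(1+\frac{m^*(\epsilon)^2}{k^2}\right).\tag{1}$$
The estimator also handles any fixed vector whose Euclidean norm and design norm obey the same bounds as those of an arm. For that guarantee, (1) is optimal up to logarithmic factors when $L=\kappa=1$ (Theorem 9).

2. Without knowledge of the gaps, the best arm can be found with $\tilde O(c_0\sum_{i=2}^d\Delta_i^{-2})$ pulls and $\tilde O(m^*(\Delta_2))$ bits (Theorem 11).

3. For $L=\kappa=1$, every algorithm that handles gap $\Delta$ with $Kd/\Delta^2$ pulls needs $\tilde\Omega(m^*(\Delta)/K^{29})$ bits on some arm set of polynomial size (Theorem 12).

Thus $\tilde\Theta(m^*)$ is the memory threshold for near-linear sample complexity. For a constant gap it is $\tilde\Theta(\sqrt d)$.

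The square root comes from balancing two costs. Clipping the spectrum of the design at level $b$ turns $\theta$ into a vector that can be sparsified to $k=bL^2/\epsilon^2$ entries. However, measuring a batch of its entries now has an overhead comparable to measuring $d/b$ arms. The overhead is harmless when $k\ge d/b$, that is, when $k\ge L\sqrt d/\epsilon$.

For the lower bounds we add to $\theta$ a random low-dimensional component. It prevents an algorithm from learning much by pulling a few arms many times, and it is too expensive either to remember or to cancel.

### 1.1. Related Work

**Relation to sketching.** A known $\theta$ can be compressed to $\tilde O(L^2/\epsilon^2)$ bits while preserving its inner products with the arms (see Alon & Klartag, 2017). Our difficulty is to form a summary from few noisy pulls. The sparsification step adapts precision sampling (Andoni et al., 2011) and $\ell_2$-sampling estimates of inner products (Clarkson et al., 2012). Random measurements at several precisions were used in bandits to test or estimate a norm (Chen et al., 2017; Maiti et al., 2026; Meisami, 2026).

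**Relation to memory-bounded learning.** The lower bounds of Steinhardt & Duchi (2015), Raz (2016), Garg et al. (2018), Dagan & Shamir (2018) and Sharan et al. (2019) concern independent examples that the learner does not choose. A bandit algorithm chooses its measurements and can repeat them, so these bounds do not apply directly. Theorem 9 builds on the method of bounding the Fisher information of a short message (Barnes et al., 2020).

**Resource constraints in bandits.** Kuzborskij et al. (2019) sketch the covariance matrix of a linear bandit but still store $d$-dimensional vectors. Lau et al. (2026) restrict the communicated feedback. Huang et al. (2026) restrict memory and batches together for independent arms.

## 2. Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. Other notation is local to the construction that introduces it. In Sections 3 and 4 we pass to the span of the arms, so that they span $\mathbb R^d$. Every reward has second moment at most $c_0$.

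**Proposition 1** (Kiefer & Wolfowitz, 1960). *There is a distribution $\lambda^*$ on $\mathcal X$ such that $M=\mathrm E_{z\sim\lambda^*}[zz^{\mathrm T}]$ satisfies $x^{\mathrm T}M^{-1}x\le d$ for all $x\in\mathcal X$.*

Hence every arm belongs to
$$\mathcal T=\{x:\ \|x\|\le1,\ x^{\mathrm T}M^{-1}x\le d\}.$$

**Proposition 2** (Matrix Chernoff bound; Tropp, 2012). *If $y_1,\dots,y_s\in\mathbb R^d$ are i.i.d. with $\mathrm E[y_jy_j^{\mathrm T}]=I$ and $\|y_j\|^2\le d$, then $\sum_jy_jy_j^{\mathrm T}\succeq(s/2)I$ with probability at least $1-de^{-s/(8d)}$.*

**Proposition 3** (Restricted isometry; Baraniuk et al., 2008). *Let $A$ be a $k\times N$ matrix with independent uniform entries $\pm k^{-1/2}$. With probability at least $1-2e^{-ck}$, we have $\|y\|/2\le\|Ay\|\le2\|y\|$ for all $y$ with at most $ck/\ln N$ nonzero entries.*

**Proposition 4** (Gaussian Poincaré inequality; see Boucheron et al., 2013). *If $\beta\sim\mathcal N(0,\sigma^2I)$ and $f$ is continuously differentiable, then $\operatorname{Var}f(\beta)\le\sigma^2\,\mathrm E\|\nabla f(\beta)\|^2$.*

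## 3. Main Theorems on the Estimator

### 3.1. The Sparse Estimator

Fix $\epsilon\le L$ and an integer $k$ with $\min\{d,L^2/\epsilon^2\}\le k\le d$. Let $s=\lceil8d\ln(2d)\rceil$. By Propositions 1 and 2, there are arms $z_1,\dots,z_s$ such that the matrix $Z$ with rows $z_j^{\mathrm T}$ satisfies $Z^{\mathrm T}Z\succeq dM$. Fix such a list by a deterministic rule.

If $k<d$, put $b=k\epsilon^2/L^2\ge1$ and $h=\lceil\log_2(s/k)\rceil$. If $k=d$, put $b=1$ and $h=0$. Let $\rho=\epsilon/40$ and $\rho_l=2^{-l/2}\rho$. With $f(t)=\min\{1,\sqrt{b/t}\}$ and $f(0)=1$, define
$$F=f(ZZ^{\mathrm T}),\qquad H=I-F,\qquad G=FZ,\qquad g=G\theta.$$

The matrix $G^{\mathrm T}G$ is $Z^{\mathrm T}Z$ with every eigenvalue $t$ replaced by $\min\{t,b\}$. In particular $(G^{\mathrm T}G)^{-1}\preceq(Z^{\mathrm T}Z)^{-1}+I/b$. Also $0\preceq H\preceq I$, and $H^2\preceq ZZ^{\mathrm T}/b$ because $(1-f(t))^2\le t/b$. For $x\in\mathcal T$ and $\omega=G(G^{\mathrm T}G)^{-1}x$, it follows that
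$$x^{\mathrm T}\theta=\omega^{\mathrm T}g,\qquad\|\omega\|^2\le2,\qquad\|g\|^2\le bL^2,\qquad\|He_j\|^2\le1/b.\tag{2}$$

We measure entries of $g$ by importance weighting, as Tao et al. (2018) do for $\theta$. This is unbiased even with far fewer than $d$ pulls.

> **Algorithm 1** MEASURE$(B,\gamma)$
>
> **Input:** $B\subseteq[s]$ and a vector $\gamma\in\mathbb R^s$ with positive entries.
> 1. Set $t=\lceil\|\gamma\|_1\rceil$, $p=\gamma/\|\gamma\|_1$, and $\hat g_j=0$ for $j\in B$.
> 2. Repeat $t$ times: draw $i\sim p$, pull $z_i$, observe $r$, and add $F_{ji}r/(tp_i)$ to $\hat g_j$ for each $j\in B$.
>
> **Output:** $(\hat g_j)_{j\in B}$.

For every $y$ supported on $B$,
$$\mathrm E[y^{\mathrm T}\hat g]=y^{\mathrm T}g,\qquad\operatorname{Var}(y^{\mathrm T}\hat g)\le c_0\sum_i\frac{(Fy)_i^2}{\gamma_i}\le2c_0\sum_i\frac{y_i^2+(Hy)_i^2}{\gamma_i}.\tag{3}$$

The estimator passes the indices through buffers $B_0,\dots,B_{h-1}$ of capacity $k$. An entry that looks large is kept. Any other entry is either dropped, or doubled in weight and examined more precisely.

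> **Algorithm 2** SPARSEEST$(\mathcal X,\epsilon,k)$
>
> INSERT$(j,l)$: If $l=h$, keep $j$ with weight $w_j=2^h$. Otherwise add $j$ to $B_l$, and call FLUSH$(l)$ if $|B_l|=k$.
>
> FLUSH$(l)$: Run MEASURE$(B_l,\gamma)$ independently $\lceil C\ln s\rceil$ times, with $\gamma_i=64c_0\rho_l^{-2}(\mathbf 1[i\in B_l]+1/b)$. Label $j$ *large* if its median estimate has absolute value at least $\rho_l$, and *small* otherwise. Remove the indices from $B_l$ in turn. Keep a large $j$ with weight $w_j=2^l$. For a small $j$, toss a fair coin and either drop it ($w_j=0$) or call INSERT$(j,l+1)$.
>
> 1. Call INSERT$(j,0)$ for $j=1,\dots,s$. Then flush the nonempty buffers in increasing order.
> 2. Let $B$ be the set of kept indices. Compute $\hat g=$ MEASURE$(B,\gamma)$ with $\gamma_i=c_0\rho^{-2}(w_i+1+2^h/b)$.
>
> **Output:** The list $(j,w_j,\hat g_j)_{j\in B}$, representing $\hat\theta=(G^{\mathrm T}G)^{-1}G^{\mathrm T}\sum_{j\in B}w_j\hat g_je_j$.

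**Remark 1.** A random projection of the estimator of Tao et al. (2018) does not give this saving. With unit noise variance and $n$ pulls, that estimator has expected squared norm at least $\operatorname{tr}(M^{-1})/n\ge d^2/n$. For $n\approx d/\epsilon^2$, the usual projection bound therefore asks for about $d$ coordinates.

### 3.2. The Key Lemma

**Lemma 5.** *SPARSEEST can be implemented with $\tilde O(k)$ bits and $\tilde O(Q(\epsilon,k))$ pulls so that, for each fixed $x\in\mathcal T$, we have $|x^{\mathrm T}(\hat\theta-\theta)|\le\epsilon$ with probability at least $3/4$.*

*Proof.* By (2) and (3), each estimate in FLUSH$(l)$ has variance at most $\rho_l^2/16$. Chebyshev's inequality and the median step show that, with probability $0.99$, all of the at most $sh$ medians are within the corresponding $\rho_l/2$ of the truth. Even after a further error of $\rho_l/4$, the labels then satisfy
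$$\text{large}\ \Rightarrow\ |g_j|\ge\rho_l/4,\qquad\text{small}\ \Rightarrow\ |g_j|\le2\rho_l.\tag{4}$$
We analyze the process in which any label violating (4) is reversed. It agrees with the true process with probability $0.99$. It satisfies the following two claims, which are proved below.

**Claim 6.** $\mathrm E(x^{\mathrm T}(\hat\theta-\theta))^2\le24\rho^2$.

**Claim 7.** *The expected size of $B$ is $\tilde O(k)$, and the expected number of pulls is $\tilde O(Q(\epsilon,k))$.*

By Claim 6, the error exceeds $\epsilon/2$ with probability at most $0.06$. Abort if either quantity in Claim 7 exceeds $50$ times its bound, and let $n$ be the resulting limit on pulls. Abort also if a reward exceeds $10\sqrt{nc_0}$ in absolute value. By Markov's inequality, aborting has probability at most $0.05$.

In MEASURE, round every summand to a multiple of $\rho/(s^2t)$. Each counter then takes $O(\ln(sc_0/\epsilon^2))$ bits and changes by at most $\rho/s^2$. This is within the slack in (4), and it changes the final estimate by at most $\sqrt{2s}\cdot2s\cdot\rho/s^2\le\epsilon/2$.

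The state consists of $h$ labelled buffers, $O(k\ln s)$ counters for the current flush, the kept list and loop indices. The total failure probability is at most $0.12$. □

*Proof of Claim 6.* Give each index initial weight $1$. A coin toss at level $l$ changes its weight by $\pm2^l$. These changes are martingale differences, so $\mathrm Ew_j=1$ and the $w_j$ are uncorrelated.

Index $j$ reaches level $l$ with probability at most $2^{-l}$. By (4), a coin is tossed for it there only if $2^lg_j^2\le4\rho^2$. Summing $2^{-l}4^l$ over these levels gives
$$\operatorname{Var}w_j\le2^h,\qquad g_j^2\operatorname{Var}w_j\le8\rho^2.$$
Put $y_j=\omega_jw_j$. By (2),
$$\mathrm E(y^{\mathrm T}g-\omega^{\mathrm T}g)^2\le16\rho^2,$$
$$\mathrm E\|Hy\|^2=\|H\omega\|^2+\sum_j\omega_j^2\operatorname{Var}(w_j)\|He_j\|^2\le2(1+2^h/b).$$
Given the weights, $x^{\mathrm T}\hat\theta=y^{\mathrm T}\hat g$ has mean $y^{\mathrm T}g$. By (3), its conditional variance is at most
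$$2\rho^2\left(\sum_j\omega_j^2w_j+\frac{\|Hy\|^2}{1+2^h/b}\right),$$
whose expectation is at most $8\rho^2$. Adding the two contributions proves the claim. □

*Proof of Claim 7.* If $k=d$, then $|B|=s$ and there are $O(sc_0/\rho^2)$ pulls. Let $k<d$, so that $m^*(\epsilon)=L\sqrt d/\epsilon$.

Index $j$ is kept at a level $l<h$ with probability at most $2^{-l}$, and only if $2^{-l}\le16g_j^2/\rho^2$. Therefore
$$\mathrm E|B|\le32\|g\|^2/\rho^2+s2^{-h}=O(k).$$

The expected number of flushes at level $l$ is at most $1+s2^{-l}/k\le2s2^{-l}/k$. Each takes $O(c_0\rho^{-2}2^l(k+s/b)\ln s)$ pulls. Step 2 takes at most $1+c_0\rho^{-2}(2s+s2^h/b)$ pulls in expectation. The total is
$$\tilde O\left(\frac{c_0}{\epsilon^2}\Big(s+\frac{s^2}{kb}\Big)\right)=\tilde O(Q(\epsilon,k)).\qquad\square$$

### 3.3. Estimating All Arms

Run $O(\ln(N/\delta))$ independent copies of SPARSEEST, and let $\hat\mu(x)$ be the median of their values $x^{\mathrm T}\hat\theta$. Lemma 5 and a union bound give the following.

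**Theorem 8.** *With $\tilde O(k)$ bits and $\tilde O(Q(\epsilon,k))$ pulls, one obtains estimates such that, with probability at least $1-\delta$, $|\hat\mu(x)-x^{\mathrm T}\theta|\le\epsilon$ for every $x\in\mathcal X$.*

### 3.4. Optimality of the Tradeoff

The first term of (1) is already needed for independent arms. We show that the guarantee of Lemma 5 also requires the second term, even if only the output is limited in size. Here $L=1$ and the noise is $\mathcal N(0,1)$.

**Theorem 9.** *Let $d$ be sufficiently large, $\epsilon$ sufficiently small, and $\epsilon^{-2}\le m\le d$. There is a set of at most $d^2$ arms with the following property. Suppose an algorithm with unlimited memory makes $n$ adaptive pulls and outputs $m$ bits. Suppose that, for every $\|\theta\|\le1$ and $x\in\mathcal T$, the value $x^{\mathrm T}\theta$ can be recovered from these bits within $\epsilon$ with probability $3/4$. Then*
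$$n\ge\frac{c\,d^2}{\epsilon^4m^2\ln d}.$$

*Proof.* **The arms.** For a small constant $c_1$, let $k=\lfloor c_1d/(\epsilon^2m)\rfloor\in[1,d/2]$, $D=d-k$ and $N=d^2$. Take $x_i=(a_i,b_i)/\sqrt2$, with independent uniform $a_i\in\{\pm k^{-1/2}\}^k$ and $b_i\in\{\pm D^{-1/2}\}^D$. Let $A,B$ have columns $a_i,b_i$. We can fix the arms so that
$$\frac1N\sum_ix_ix_i^{\mathrm T}\succeq\operatorname{diag}\Big(\frac{I}{4k},\frac{I}{4D}\Big),\tag{5}$$
$$\|By\|^2\le C\|Ay\|^2+\frac{C\ln N}{k}\|y\|_1^2\quad\text{for all }y\in\mathbb R^N.\tag{6}$$
Indeed, (5) follows from Proposition 2. For (6), let $k'=\lfloor ck/\ln N\rfloor$. If $k'=0$, use $\|By\|\le\|y\|_1$. Otherwise split $y$ into pieces $y_0,y_1,\dots$ of $k'$ coordinates each, in decreasing order of magnitude. Then $\sum_{j\ge1}\|y_j\|\le\|y\|_1/\sqrt{k'}$. Proposition 3 gives
$$\|By\|\le2\|y_0\|+2\|y\|_1/\sqrt{k'},\qquad\|y_0\|\le2\|Ay\|+4\|y\|_1/\sqrt{k'},$$
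and (6) follows.

**The output must depend on the second component.** Let $\theta=\sqrt2(\xi,\beta)$, with independent
$$\xi\sim\mathcal N(0,\sigma^2I_k),\quad\sigma^2=\frac1{400k},\qquad\beta\sim\mathcal N\Big(0,\frac{10^4\epsilon^2}{D}I_D\Big).$$
Then $\|\theta\|\le1$ with probability $0.99$. Put $x=(0,\beta/\|\beta\|)/20$. By (5) and Proposition 1, $\mathrm E[x^{\mathrm T}M^{-1}x]\le d/100$, so $x\in\mathcal T$ with probability $0.99$.

With probability $1-o(1)$ we have $x^{\mathrm T}\theta>3\epsilon$. If $\theta$ is instead formed with an independent copy $\beta'$, then $|x^{\mathrm T}\theta|<\epsilon$ with probability $1-o(1)$. Comparing the recovered value with $2\epsilon$ distinguishes these two cases.

Let $p_\beta$ be the law of the output $O$ given $\beta$, averaged over $\xi$. For some value of the random seed, which we now fix, $\mathrm E\,\mathrm{TV}(p_\beta,p_{\beta'})\ge0.4$. We have $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|$. Applying Proposition 4 to each $\sqrt{p_\beta(o)}$ and summing over $o$ yields
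$$\mathrm E\|\nabla_\beta\ln p_\beta(O)\|^2\ge cd/\epsilon^2.\tag{7}$$

**A short output cannot depend on it much.** Let $W_i$ be the sum of the noises in all pulls of arm $i$, and set $y=\mathrm E[W\mid O,\beta]$. Differentiating the Gaussian likelihood in $\beta$ gives $\nabla_\beta\ln p_\beta(O)=By$. Differentiating it in $\xi$ and integrating by parts against the law of $\xi$ gives
$$Ay=\mathrm E[\xi\mid O,\beta]/\sigma^2.$$

For $X\sim\mathcal N(0,v)$ and an event $E$, Jensen's inequality gives $\mathrm E[X\mid E]\le\sqrt{2v\ln(1/\Pr[E])}$. Condition on $\beta$ and take $E=\{O=o\}$. Apply the bound to each unit projection of $\xi$, and to each signed sum $\sum_i\pm W_i$. The latter is $\mathcal N(0,n)$ even under adaptive sampling. Since $O$ has entropy at most $m$,
$$\mathrm E\|Ay\|^2\le2m/\sigma^2,\qquad\mathrm E\|y\|_1^2\le2nm.$$
Now (6) and (7) give $cd/\epsilon^2\le Cmk+Cnm\ln N/k$. For small $c_1$, the first term on the right is at most half of the left side. Hence $n\ge cdk/(\epsilon^2m\ln N)$, as required. □

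## 4. Algorithms

### 4.1. Known Gap

Apply Theorem 8 with $\epsilon=\Delta/3$ and return the arm with the largest estimate.

**Corollary 10.** *Suppose $\Delta_2\ge\Delta$ for a known $\Delta$, and $\min\{d,9L^2/\Delta^2\}\le k\le d$. The best arm can be identified with probability $1-\delta$ using $\tilde O(k)$ bits and $\tilde O(Q(\Delta,k))$ pulls.*

### 4.2. Unknown Gaps

We use elimination with a shrinking span, as in Tao et al. (2018). The active set is never stored, since it is a function of the summaries from earlier rounds.

> **Algorithm 3** SPARSEELIM$(\mathcal X,\delta)$
>
> Set $S_1=\mathcal X$. For $r=1,2,\dots$, while $|S_r|>1$:
> 1. Set $\epsilon_r=L2^{-r}$, $d_r=\dim\operatorname{span}S_r$ and $k_r=\lceil\min\{d_r,L\sqrt{d_r}/\epsilon_r\}\rceil$.
> 2. Apply Theorem 8 to $S_r$ within its span, with parameters $\epsilon_r,k_r,\delta/(2r^2)$. Store the lists that define $\hat\mu_r$.
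> 3. Define $S_{r+1}=\{x\in S_r:\hat\mu_r(x)\ge\max_{x'\in S_r}\hat\mu_r(x')-2\epsilon_r\}$.
>
> **Output:** The remaining arm.

**Theorem 11.** *Let $d\ge2$. With probability at least $1-\delta$, SPARSEELIM (i) returns the best arm, (ii) makes $\tilde O(c_0\sum_{i=2}^d\Delta_i^{-2})$ pulls, and (iii) uses*
$$\tilde O\Big(\max_{2\le i\le d}\min\{i,\ L\sqrt i/\Delta_i\}\Big)\le\tilde O(m^*(\Delta_2))$$
*bits of memory.*

*Proof.* With probability $1-\delta$, the estimates in every round $r$ have error at most $\epsilon_r$. The best arm then survives, and every arm in $S_r$ has gap at most $8\epsilon_r$. This proves (i) and limits the number of rounds to $\log_2(8L/\Delta_2)$.

For an executed round, let $i_r=\min\{|S_r|,d\}\ge\max\{d_r,2\}$. Then $\Delta_{i_r}\le8\epsilon_r$. The round takes $\tilde O(c_0i_r/\epsilon_r^2)$ pulls, and
$$\sum_r\frac{i_r}{\epsilon_r^2}\le2\sum_{i=2}^d\ \sum_{r:\ \epsilon_r\ge\Delta_i/8}\epsilon_r^{-2}=O\Big(\sum_{i=2}^d\Delta_i^{-2}\Big).$$
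This proves (ii). Finally, $k_r\le1+\min\{i_r,8L\sqrt{i_r}/\Delta_{i_r}\}$, and summing over the rounds proves (iii). □

## 5. The Memory Lower Bound

Theorem 9 concerns infinitely many possible queries. An identification algorithm only has to name one of polynomially many arms, so we need a different argument. Again $L=1$ and the noise is $\mathcal N(0,1)$.

**Theorem 12.** *Let $d$ be sufficiently large, $0<\Delta\le1/4$ and $K\ge1$. There is a set of $\lceil(d/\Delta)^6\rceil$ arms in $\mathbb R^d$ with the following property. If an algorithm with $m\ge1$ bits makes at most $Kd/\Delta^2$ pulls, and finds the best arm with probability $1/2$ whenever $\|\theta\|\le1$ and $\Delta_2\ge\Delta$, then*
$$m\ge\frac{m^*(\Delta)}{\lceil K\ln^4(d/\Delta)\rceil^{29}}.$$

An algorithm whose resource bounds hold only on its success event is covered by aborting it when they are exceeded.

In the hard instance, making arm $J$ the best raises the means of a small fraction of the other arms. We show that the state is insensitive to raising one typical arm. We then show that, within a short block of pulls, the effects of the raised arms nearly add up. A hybrid argument over the blocks finishes the proof.

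### 5.1. The Hard Instance

Put $\Lambda=\ln(d/\Delta)$, $u=\lceil K\Lambda^4\rceil$ and $m^*=m^*(\Delta)$. Suppose for a contradiction that $1\le m\le m^*/u^{29}$. Asymptotic notation refers to $d\to\infty$ and is uniform in all other parameters. Define
$$w=\lceil u^8\sqrt{d/m^*}\rceil,\quad q=\lfloor d/(2w)\rfloor,\quad k=\lceil u^{15}d/w^2\rceil,\quad N=\lceil(d/\Delta)^6\rceil,$$
$$r=\lceil2\ln N\rceil,\quad\alpha=4r\Delta/w,\quad\sigma=u^7\alpha,\quad\pi=2w/q.$$
Then $w^2/d=O(u^{16}/m^*)=o(1)$, so $q=\Theta(d/w)$ and $\pi=O(u^{16}/m^*)$. Also $k+wq\le d$.

**Lemma 13.** *There are $w$-element sets $S_1,\dots,S_N\subset[w]\times[q]$ with the following properties. Here $J$ is uniform on $[N]$ and $\Gamma_J=\{i\ne J:S_i\cap S_J\ne\emptyset\}$.*

*(i) $|S_i\cap S_j|\le2r$ for $i\ne j$, and $\Pr_J[i\in\Gamma_J]\le\pi$ for every $i$.*

*(ii) If $y\in[0,1]^N$ and $\sum_iy_i\le\mu$ for an integer $\mu\le q/w$, then*
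$$\mathrm E_J\Big(\sum_{i\in\Gamma_J}y_i-1\Big)_+\le\pi\mu r/w+(\pi\mu)^2.$$

*Proof.* Let each $S_i$ contain one independent uniform point from each column $\{l\}\times[q]$. By Chernoff's bound, with probability $1-o(1)$ each point lies in at most a $2/q$ fraction of the sets, and each pair of distinct points lies in at most a $2/q^2$ fraction.

Fix $H\subseteq[N]$ with $|H|\le q/w$, and reveal the $w|H|$ points of its sets in turn. Each repeats an earlier point with conditional probability at most $1/w$. So the probability of more than $r|H|$ repetitions is at most $e^{(2-r)|H|}$. By a union bound we may assume that
$$\Big|\bigcup_{i\in H}S_i\Big|\ge(w-r)|H|\quad\text{whenever }|H|\le q/w.\tag{8}$$
Part (i) follows from (8) with $|H|=2$ and from the frequency bound for points.

The left side of (ii) is convex in $y$. It is therefore enough to treat the indicator of a set $H$ with $|H|\le\mu$. Let $U=\bigcup_{i\in H}S_i$, and let $\deg p$ count the sets in $H$ containing the point $p$. Then
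$$(|H\cap\Gamma_J|-1)_+\le\sum_{p\in U\cap S_J}(\deg p-1)+\binom{|U\cap S_J|}{2}.$$
By (8), $\sum_{p\in U}(\deg p-1)\le r\mu$. The expectation is thus at most $2r\mu/q+(w\mu/q)^2$. □

By Hoeffding's inequality for random sign vectors, there are unit vectors $a_1,\dots,a_N\in\mathbb R^k$ with $(a_i^{\mathrm T}a_j)^2\le C\Lambda/k$ for $i\ne j$. With $b_i=\mathbf 1_{S_i}/\sqrt w$, define
$$x_i=(a_i,b_i)/\sqrt2,\qquad\theta=\sqrt2(\xi,2\Delta b_J),\qquad\xi\sim\mathcal N(0,\sigma^2I_k),$$
padding with zeros to dimension $d$. The mean of arm $i$ is $a_i^{\mathrm T}\xi+\nu_{Ji}$. The *signal* $\nu_{Ji}$ equals $2\Delta$ for $i=J$, lies in $(0,\alpha]$ for $i\in\Gamma_J$, and vanishes otherwise.

Since $w^4\ge u^{32}d\Delta^2$, we have $k\sigma^2=O(\Lambda^2/u^3)=o(1)$. Also $\alpha+\sigma\sqrt\Lambda=o(\Delta)$. Hence, with probability $1-o(1)$,
$$\|\theta\|\le1,\quad\text{arm }J\text{ is best},\quad\text{and}\quad\Delta_2\ge\Delta.\tag{9}$$

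Fix the algorithm's seed. Pad its run to $u^6$ blocks of $T=\lceil Kd/(u^6\Delta^2)\rceil$ pulls, for a total of $n\le2Kd/\Delta^2$. Set
$$\tau=\Big\lfloor\frac1{\alpha^2\Lambda}\Big\rfloor,\qquad\tau'=\lfloor\tau/u^2\rfloor\ge1,\qquad v_0=\frac{\alpha^2}{\sigma^2}+n\alpha^2\max_{i\ne j}(a_i^{\mathrm T}a_j)^2.$$
Since $n\alpha^2=O(K\Lambda^2d/w^2)$, substitution gives
$$\pi\alpha^2n\Lambda=o(u),\qquad\pi n/\tau=o(u),\qquad\pi m=O(u^{-13}),\qquad v_0=O(u^{-14}).\tag{10}$$

Let $P$ be the law of $\xi$ and the rewards when there is *no signal*. Under $P$, the $t$-th reward is $a_{I_t}^{\mathrm T}\xi+\eta_t$, where $I_t$ is the pulled arm and $\eta_t$ is the noise. From now on $\mathrm E$ is expectation under $P$, and $\mathrm E_J$ averages over an independent uniform $J$. The filtration $\mathcal F_t$ is generated by $\xi$ and the first $t$ rewards. We write $\mathrm{TV}_O$ for the total variation distance between laws of the pair $(\xi,O)$.

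### 5.2. Two Martingale Bounds

The first bound is an entropy version of the familiar square-root bound on the linear Fourier coefficients of a decision tree (O'Donnell & Servedio, 2007).

**Lemma 14.** *Let $O$ be the state at a fixed time. For each value $o$, let $X_t(o)$ be martingale differences with $|X_t(o)|\le D_t$. Then*
$$\mathrm E\sum_tX_t(O)\le\Big(2m\sum_t\mathrm ED_t^2\Big)^{1/2}.$$

*Proof.* Let $p_t$ be the law of $O$ given $\mathcal F_t$. Then
$$\mathrm EX_t(O)=\mathrm E\sum_o(p_t(o)-p_{t-1}(o))X_t(o)\le\mathrm E[D_t\|p_t-p_{t-1}\|_1].$$
Pinsker's inequality and the chain rule give
$$\sum_t\mathrm E\|p_t-p_{t-1}\|_1^2\le2\sum_t\mathrm E\,\mathrm{KL}(p_t\|p_{t-1})\le2m.$$
Apply the Cauchy–Schwarz inequality. □

A *tilt of size $v$* is a process $R_t=\exp\sum_{j\le t}(\zeta_j\eta_j-\zeta_j^2/2)$, where the $\eta_j$ are conditionally standard Gaussian, the $\zeta_j$ are predictable, and $\sum_j\zeta_j^2\le v$. It is the likelihood ratio for shifting the $j$-th observation by $\zeta_j$.

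**Lemma 15.** *A tilt of size $v\le3/\Lambda$ satisfies $\max_t|R_t-1|\le C\sqrt{v\Lambda}+\varrho$, where $\|\varrho\|_{L^2}\le\sqrt v\,N^{-4}$. In particular, the maximum of $|R_t-1|$ over time and over $2N^2$ such tilts has $L^2$ norm $O(\sqrt{v\Lambda})$.*

*Proof.* Let $X=\max_t|\ln R_t|$. The maximal inequality for exponential martingales gives $\Pr[X>v/2+y]\le2e^{-y^2/(2v)}$. We have $|R_t-1|\le Xe^X$, which is $O(\sqrt{v\Lambda})$ when $X\le C'\sqrt{v\Lambda}$. The remaining part has $L^2$ norm at most
$$\|Xe^X\|_{L^4}\Pr[X>C'\sqrt{v\Lambda}]^{1/4}.$$
The first factor is $O(\sqrt v)$. As $\ln N=O(\Lambda)$, a large constant $C'$ makes the product at most $\sqrt v\,N^{-4}$. □

We also use the elementary bound $\mathrm E\sup_{0\le z\le\alpha}(e^{z\eta-z^2/2}-1)^2=O(\alpha^2)$ for standard Gaussian $\eta$.

### 5.3. Raising One Arm

Let $P_{i,z}$ be obtained from $P$ by adding $z$ to the mean of arm $i$ throughout the run.

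**Lemma 16.** *Let $z,z_1,\dots,z_N\in[0,\alpha]$.*

*(i) Every event $E$ determined by the rewards satisfies $P_{i,z}(E)\le2P(E)+N^{-4}$.*

*(ii) For the state $O$ at any fixed time, $\pi\sum_i\mathrm{TV}_O(P_{i,z_i},P)=o(u^{-6})$.*

*Proof.* (i) Substitute $\xi'=\xi+za_i$. Under $P_{i,z}$, we have $\xi'\sim\mathcal N(za_i,\sigma^2I)$. Arm $i$ has mean $a_i^{\mathrm T}\xi'$, and an arm $j\ne i$ has mean $a_j^{\mathrm T}\xi'-za_j^{\mathrm T}a_i$.

The law of $\xi'$ and the rewards therefore has a density $R_{i,z}$ with respect to $P$. This density is a tilt of size $v_0$, where the change in the law of $\xi$ counts as an initial step with shift $z/\sigma$. Since $v_0\Lambda=o(1)$, Lemma 15 proves (i).

(ii) Stop the run at the time of $O$. Call the first $\tau$ pulls of each arm *early* and the others *late*. Let $P_i^z$ raise the early pulls of arm $i$ by $z_i$ and its late pulls by $z$, and write $\mathrm E_i^z$ for its expectation. Choose tests $\phi_i(\xi,O)\in[0,1]$ attaining the total variation distances. We move from $P$ to $P_i^0$, and then increase $z$ to $z_i$.

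*Early pulls.* The density $\ell_i$ of $P_i^0$ is a tilt of size $\tau\alpha^2\le1/\Lambda$. At time $t$, only $\ell_{I_t}$ can change. Its increment has second moment $O(\alpha^2)$ by Lemma 15. Lemma 14 gives
$$\sum_i\mathrm E[\phi_i(\xi,O)(\ell_i-1)]\le C\alpha\sqrt{nm}.$$

*Late pulls.* Differentiate the likelihood in $z$, and then make the substitution from (i). This gives
$$\frac{\mathrm d}{\mathrm dz}\mathrm E_i^z\phi_i=\mathrm E[\phi_i(\xi-za_i,O)\,R_{i,z}\,\ell_i'\,W_i].\tag{11}$$
Here $W_i$ is the sum of the noises in the late pulls of arm $i$, and $\ell_i'$ is the tilt that raises its early pulls by $z_i-z$.

The factor $\ell_i'$ is determined before the first late pull of arm $i$. Hence $\ell_i'W_i$ is a martingale with increments $\ell_i'\eta_t$ at those pulls. By Lemma 15, $\mathrm E\max_i(\ell_i')^2=O(1)$, so $\sum_i\mathrm E(\ell_i'W_i)^2=O(n)$.

Sum (11) over the arms with $z_i\ge z$. If each $R_{i,z}$ is replaced by $1$, Lemma 14 bounds the sum by $C\sqrt{nm}$. At most $n/\tau$ arms have late pulls. By Cauchy–Schwarz and Lemma 15, the replacement therefore costs at most
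$$\Big\|\max_i|R_{i,z}-1|\Big\|_{L^2}\Big(\frac n\tau\sum_i\mathrm E(\ell_i'W_i)^2\Big)^{1/2}=O(\alpha n\Lambda\sqrt{v_0}).$$

Integrating over $z\in[0,\alpha]$ and adding the early part, we obtain
$$\pi\sum_i\mathrm{TV}_O(P_{i,z_i},P)\le C\sqrt{\pi\alpha^2n\cdot\pi m}+C\pi\alpha^2n\Lambda\sqrt{v_0}.$$
This is $o(u^{-6})$ by (10). □

### 5.4. Adding the Signal in One Block

Fix a block, and let $O^-$ and $O$ be the states at its start and end. Let $Q_J$ be the law with no signal before the block and the full signal $\nu_J$ within it.

**Lemma 17.** $\mathrm E_J\,\mathrm{TV}_O(Q_J,P)=o(u^{-6})$.

*Proof.* In this proof, pulls are counted within the block. Let $n_i$ be the number of pulls of arm $i$, and call its first $\tau$ pulls early. For fixed $J$, the density $V$ of $Q_J$ with respect to $P$ has one Gaussian factor for each pull. Define the following partial products:

- $V_i$ uses all pulls of arm $i\in\Gamma_J$;
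- $\ell_i$ uses the early pulls of arm $i\in\Gamma_J$;
- $\ell$ uses the first $3\tau$ among all early pulls of arms in $\Gamma_J$.

Each has mean $1$, and $\ell,\ell_i$ are tilts of size $3/\Lambda$. We approximate $V$ by
$$\bar V=\ell+\sum_{i\in\Gamma_J}(V_i-\ell_i).$$
Let $\phi_J(\xi,O)\in[0,1]$ attain the total variation distance. Since $\mathrm E\bar V=\mathrm EV$,
$$\mathrm{TV}_O(Q_J,P)\le\mathrm E[\phi_J(\bar V-1)]+\mathrm E(\bar V-V)_+.$$
The lemma follows from the next two claims. □

**Claim 18.** $\mathrm E_J\mathrm E[\phi_J(\bar V-1)]\le o(u^{-6})$.

**Claim 19.** $\mathrm E_J\mathrm E(\bar V-V)_+=o(u^{-6})$.

*Proof of Claim 18.* Define
$$\delta_i=\sup_{0\le z\le\alpha}\big(\mathrm{TV}_{O^-}(P_{i,z},P)+\mathrm{TV}_O(P_{i,z},P)\big).$$
Lemmas 13(i) and 16(ii) give
$$\mathrm E_J\sum_{i\in\Gamma_J}\delta_i\le\pi\sum_i\delta_i=o(u^{-6}).\tag{12}$$

Given $(\xi,O^-)$, the block evolves identically under $P_{i,\nu_{Ji}}$ and under the law with density $V_i$. So the two laws of $\xi$, $O^-$ and the block's rewards differ by at most $\mathrm{TV}_{O^-}(P_{i,\nu_{Ji}},P)$. Together with Lemma 16(i), this gives
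$$\mathrm E[\phi_J(V_i-1)]\le\delta_i,\qquad\mathrm E[V_i\mathbf 1_E]\le2P(E)+\delta_i+N^{-4}\tag{13}$$
for every event $E$ determined by the counts $(n_j)$.

Now write
$$\bar V-1=\sum_{i\in\Gamma_J}(V_i-1)+\Big[(\ell-1)-\sum_{i\in\Gamma_J}(\ell_i-1)\Big].$$
The first sum is handled by (12) and (13). The bracket is a martingale whose increment at time $t$ vanishes unless $I_t\in\Gamma_J$. On each sample path, this holds for at most a $\pi$ fraction of the values of $J$.

Multiply that increment by $\phi_J(\xi,o)$ and average over $J$ to obtain $X_t(o)$. Then
$$|X_t(o)|\le2\pi\,\ell^{\max}_{t-1}\sup_{0\le z\le\alpha}|e^{z\eta_t-z^2/2}-1|,$$
where $\ell^{\max}_{t-1}$ is the largest current value of the tilts $\ell,\ell_i$ over all $J$ and $i$. By Lemma 15, the right side has second moment $O(\pi^2\alpha^2)$. Lemma 14 bounds the contribution of the bracket by $C\pi\alpha\sqrt{Tm}$, which is $o(u^{-6})$ by (10). □

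*Proof of Claim 19.* Let
$$Y_J=\sum_{i\in\Gamma_J}\min\{1,n_i/\tau'\},\qquad\mathcal B_J=\{Y_J\ge2\}\cup\{n_J>0\}.$$

*Outside $\mathcal B_J$.* At most one arm of $\Gamma_J$ is pulled $\tau'$ or more times, and $\Gamma_J$ has at most $\tau+2\tau'\le3\tau$ early pulls. If no arm of $\Gamma_J$ has $n_i>\tau$, then $\bar V=V$.

Otherwise exactly one arm $i\in\Gamma_J$ has $n_i>\tau$, and the other arms of $\Gamma_J$ are pulled fewer than $\tau'$ times in total. Let $U_i$ be the product of the factors for the first $\tau'$ pulls of $\Gamma_J\setminus\{i\}$. Then $V=V_iU_i$ and $\ell=\ell_iU_i$, so
$$\bar V-V=(V_i-\ell_i)(1-U_i).$$

The laws with densities $V_i$ and $\ell_i$ do not shift any arm other than $i$. Under either of them, $U_i$ is still a tilt of size $\tau'\alpha^2\le1/(u^2\Lambda)$. Moreover, optional stopping just before the first late reward of arm $i$ gives $\mathrm E[V_i\mathbf 1_{n_i>\tau}]=\mathrm E[\ell_i\mathbf 1_{n_i>\tau}]$. Applying Lemma 15 first to $U_i$ and then to $\ell_i$, we get
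$$\mathrm E[(V_i+\ell_i)|1-U_i|\mathbf 1_{n_i>\tau}]\le\frac CuP(n_i>\tau)+CN^{-4}.$$
Sum over $i\in\Gamma_J$ and average over $J$. The result is at most $C\pi T/(u\tau)+CN^{-3}$, which is $o(u^{-6})$ by (10).

*On $\mathcal B_J$.* Here we use $(\bar V-V)_+\le\ell+\sum_{i\in\Gamma_J}V_i\mathbf 1_{n_i>\tau}$. At most $Y_J$ arms of $\Gamma_J$ have $n_i>\tau$. By Lemma 15, (12) and (13), the contribution is at most
$$C\,\mathrm E\,\mathrm E_J[(1+Y_J)\mathbf 1_{\mathcal B_J}]+o(u^{-6}).$$

Under $P$ the counts are independent of $J$, so we may fix them. Put $\mu=\lceil T/\tau'\rceil$. By (10), $\pi\mu=o(u^{-3})$, and in particular $\mu\le q/w$. We have $\Pr_J[n_J>0]\le T/N$, $Y_J\le T$, and $1+Y\le3(Y-1)$ for $Y\ge2$. Lemma 13(ii) now gives
$$\mathrm E_J[(1+Y_J)\mathbf 1_{\mathcal B_J}]\le\frac{(1+T)T}{N}+\frac{3\pi\mu r}{w}+3(\pi\mu)^2=o(u^{-6}).\qquad\square$$

*Proof of Theorem 12.* For $p=0,\dots,u^6$, consider the run in which the signal $\nu_J$ is absent in the first $p$ blocks and present afterwards.

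Runs $p-1$ and $p$ evolve in the same way after block $p$, given $J$, $\xi$ and the state at the end of that block. Up to that time their laws are $Q_J$ and $P$. By Lemma 17, their probabilities of answering $J$ differ by $o(u^{-6})$ on average over $J$.

The last run has no signal, so it answers $J$ with probability at most $1/N$. Hence run $0$, which is the actual bandit, answers $J$ with probability $o(1)$. This holds for every seed. But (9) and the assumed correctness make this probability at least $1/2-o(1)$, a contradiction. □

## 6. Conclusion

Near-linear sample complexity in linear bandits does not require storing a $d$-dimensional estimate. With unit norms and unit noise, $\tilde\Theta(\min\{d,\sqrt d/\Delta\})$ bits are necessary and sufficient, and the same memory supports the sample complexity given by the top $d$ gaps.

Below the threshold, we determined the cost of estimation over $\mathcal T$ down to about $\epsilon^{-2}$ bits, but not the exact cost of identification. For $m$ between about $\Delta^{-2}$ and $m^*$, the worst-case factor lost in identification lies between $(m^*/m)^{1/29}$ and $(m^*/m)^2$, up to logarithms. We have not optimized the first exponent, and finding the true one remains open. Our model charges only the state kept between pulls, and an implementation that is also fast and uses little scratch space is a further question.
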